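# Classifiability by Kernel Mean Embeddings and the Dimension of the Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum mean discrepancy between two distributions measures the performance of the Parzen window classifier under a linear loss, and this is a standard argument for using characteristic kernels. We determine when the choice of kernel can give a corresponding guarantee for the probability of misclassification. Three results are obtained for continuous kernels on a compact metric space. First, for a strictly positive definite kernel, the worst error of the prior-weighted Parzen rule over problems with at most $N+1$ support points is exactly $\Lambda_N/(1+\Lambda_N)$. Here $\Lambda_N$ is the worst Lebesgue constant of kernel interpolation on at most $N$ nodes. Second, for every such kernel, $\Lambda_N$ grows at least like $\log N$ if the domain has topological dimension two, and at least like $\sqrt N$ in higher dimension. The exponent $1/2$ is optimal. In dimension two or more, every characteristic kernel has error arbitrarily close to one on some pair of equally likely classes with disjoint supports. Third, every domain of dimension at most one carries a kernel whose error is below $1/2$ for all pairs of distinct, equally likely classes. Thus a kernel that always beats guessing exists if and only if the dimension is at most one.

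## 1 Introduction

Embedding probability measures into a reproducing kernel Hilbert space (RKHS) provides both a distance between them and a rule for telling them apart. Let $k$ be a positive definite (pd) kernel on $M$ with RKHS $\mathcal H$, and write $\mu k:=\int_M k(\cdot,x)\,d\mu(x)$ for a finite signed measure $\mu$. The *maximum mean discrepancy* (MMD) between probability measures is $\gamma_k(\mathbb P,\mathbb Q)=\|\mathbb Pk-\mathbb Qk\|_{\mathcal H}$. The kernel is *characteristic* if $\gamma_k$ is a metric. The *Parzen window classifier* assigns $x$ to $\mathbb P$ if $f(x)>0$, where $f=\mathbb Pk-\mathbb Qk$, and to $\mathbb Q$ otherwise. With equal priors, its error is

$$e_k(\mathbb P,\mathbb Q)=\tfrac12\,\mathbb P(f\le0)+\tfrac12\,\mathbb Q(f>0).\tag{1}$$

Sriperumbudur et al. [19] identified $-\gamma_k$ with the risk of this classifier under a linear loss. They concluded that only characteristic kernels can guarantee classifiability, and proposed choosing the kernel by maximizing $\gamma_k$. The linear loss is a surrogate, however. We study the question for which it stands: can $k$ be chosen so that $e_k(\mathbb P,\mathbb Q)<1/2$ whenever $\mathbb P\ne\mathbb Q$? For continuous kernels on a compact metric space, the answer depends only on the topological dimension of the space.

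**Classification error and interpolation:** Linear predictors fitted with convex surrogates can have large classification error [1]. Smooth kernels fail for a simple reason: two heavy point masses placed just on the wrong sides of the decision boundary hardly move it. Rough kernels resist this example, so a general criterion is needed. In Section 2, we express the worst error of a strictly pd kernel exactly in terms of the Lebesgue constants of kernel interpolation. Our concern is the deterministic rule. Randomized kernel rules behave differently, and can beat guessing with a single example from each class [3].

**Dimension as an obstruction:** For Sobolev kernels and quasi-uniform nodes, Lebesgue constants are $O(\sqrt N)$ [6], and in important cases bounded [9]. Their boundedness governs the consistency of kriging for continuous functions [20]. Song et al. [17] require them to be at most one for *all* node sets, and verify this for two kernels on the line. In Section 3, we prove that no continuous strictly pd kernel has bounded Lebesgue constants over all node sets in dimension two or more. No smoothness or invariance is assumed. The closest antecedent we know is Mairhuber's theorem [12], which rules out multivariate interpolation from a space chosen independently of the nodes. Kernel interpolation escapes that theorem, and our result shows that a topological obstruction returns when uniform stability is required.

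**Choice of the kernel:** In Section 4, we construct a kernel that always beats guessing on any compact metric space of dimension at most one. On any compact metric space, we also give a mixture of Gaussian kernels whose Lebesgue constants are $O(\sqrt{N\log N})$ for all node sets. This nearly matches the lower bound in dimension three or more. Finally, we show that maximizing the MMD over Gaussian bandwidths does not prevent failure on $\mathbb R^d$, $d\ge2$. All proofs are in the appendix.

## 2 Parzen Classification and Lebesgue Constants

Unless stated otherwise, $M$ is a nonempty compact metric space and $k$ is a continuous pd kernel. Measures are finite signed Borel measures, and $\|\mu\|$ is the total variation norm. We call $k$ *strictly pd* if its Gram matrices at distinct points are invertible. We call it *integrally strictly pd* if $\mu k=0$ implies $\mu=0$. The latter property is equivalent to density of $\mathcal H$ in $C(M)$ [18], and implies that $k$ is both strictly pd and characteristic.

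**Definition 1 (Lebesgue constants).** *Let $k$ be strictly pd. For a finite set $S\subset M$ and a measure $\nu$, let $B_S\nu$ be the unique measure on $S$ such that $(B_S\nu)k=\nu k$ on $S$. Define*

$$\Lambda_N=\sup\{\|B_S\delta_z\|: |S|\le N,\ z\in M\},\qquad \Lambda=\sup_{N\ge1}\Lambda_N .$$

The kernel interpolant of $g\in C(M)$ on $S$ is $I_Sg(z)=\int g\,dB_S\delta_z$. Hence $\Lambda_N\in[1,\infty]$ is the supremum of the operator norms of $I_S$ on $C(M)$ over $|S|\le N$. By linearity, $\|B_S\nu\|\le\Lambda_N\|\nu\|$ for such $S$.

Let $\pi$ be the law of a pair $(X,Y)\in M\times\{-1,1\}$. The kernel classification rule [7, Chapter 10] uses the sign of $f_\pi=\mathbb E[Yk(\cdot,X)]$, where we set $\operatorname{sign}0=-1$. Its error is $e_k(\pi)=\pi(\operatorname{sign}f_\pi(X)\ne Y)$, which is (1) when the priors are equal.

**Theorem 2 (Worst-case error).** *Let $k$ be strictly pd and $N\ge1$. Then*

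$$\sup\{e_k(\pi): X\text{ takes at most }N+1\text{ values}\}=\frac{\Lambda_N}{1+\Lambda_N},\tag{2}$$

*where $\infty/\infty:=1$. Moreover, $\pi(Yf_\pi(X)<0)\le\Lambda/(1+\Lambda)$ for every $\pi$.*

By (2), the rule is never worse than guessing on finitely supported problems if and only if $\Lambda=1$. This says that every inverse Gram matrix is diagonally dominant, a property of the Green kernels of electrical networks [5]. The Laplacian kernel on an interval is an example [17]. We show next that in higher dimension $\Lambda$ cannot even be finite.

## 3 Kernels on Domains of Dimension at Least Two

We write $\dim M$ for the covering dimension [10]. Thus $\dim M\le n$ means that $M$ has arbitrarily fine finite open covers in which no point belongs to more than $n+1$ sets. A compact subset of $\mathbb R^d$ with nonempty interior has dimension $d$.

**Theorem 3 (Growth of Lebesgue constants).** *Let $k$ be continuous and strictly pd on $M$. There is $c>0$, depending on $k$, such that for all $N\ge2$,*

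$$\Lambda_N\ge c\log N\quad\text{if }\dim M\ge2,\qquad\qquad \Lambda_N\ge c\sqrt N\quad\text{if }\dim M\ge3 .$$

The idea of the proof is to use ratios of functions in $\mathcal H$ as coordinates on $M$. Bounded Lebesgue constants would force the embeddings of two parallel chords at distance $h$ to be at least a multiple of $\sqrt h$ apart. These embeddings form a vector-valued Radon transform, which is too smooth for this to hold.

Theorems 2 and 3 yield problems on $N+1$ points with accuracy $O(1/\log N)$, or $O(N^{-1/2})$ when $\dim M\ge3$. Their priors need not be equal. The next result shows that equal priors do not help, although it gives no rate.

**Theorem 4 (Failure of every characteristic kernel).** *Let $\dim M\ge2$ and let $k$ be continuous and characteristic. For every $\eta>0$ there are probability measures $\mathbb P,\mathbb Q$ with disjoint finite supports such that $\|\mathbb Pk\|_{\mathcal H}=\|\mathbb Qk\|_{\mathcal H}$ and $f=\mathbb Pk-\mathbb Qk$ satisfies*

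$$\tfrac12\,\mathbb P(f<0)+\tfrac12\,\mathbb Q(f>0)\ge1-\eta .$$

The Bayes error of this problem is zero, and the conclusion does not depend on how ties are broken. Since the two norms are equal, it also applies to the classifier that assigns $k(\cdot,x)$ to the nearer mean embedding [16, Section 1.2]. It extends to support vector machines (SVMs) with fixed regularization.

**Corollary 5 (SVM).** *Under the assumptions of Theorem 4, for all $\lambda,\eta>0$ there are $\mathbb P,\mathbb Q$ with disjoint finite supports such that the minimizer over $g\in\mathcal H$ of*

$$\tfrac12\int(1-g)_+\,d\mathbb P+\tfrac12\int(1+g)_+\,d\mathbb Q+\lambda\|g\|_{\mathcal H}^2$$

*has classification error at least $1-\eta$ under equal priors.*

In these results the distributions are chosen after the kernel and $\lambda$. There is therefore no conflict with consistency theorems, in which the bandwidth or $\lambda$ tends to zero while the distributions stay fixed.

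## 4 Choosing the Kernel

The obstruction of Section 3 is the only one.

**Theorem 6 (Domains of dimension at most one).** *If $\dim M\le1$, there is a continuous, integrally strictly pd kernel $k$ on $M$ with $\Lambda=1$ and*

$$e_k(\mathbb P,\mathbb Q)<\tfrac12\quad\text{for all Borel probability measures }\mathbb P\ne\mathbb Q .$$

*The error remains below $1/2$ if the threshold $0$ in (1) is replaced by any $t$ with $\min f<t<\max f$.*

The theorem covers graphs, fractals such as the Menger sponge, and spaces that are not locally connected. The kernel is built from a limit of Green kernels of networks, in the spirit of the theory of resistance forms [11]. Together with Section 3, it gives the following characterization.

**Corollary 7 (Characterization by dimension).** *For a compact metric space $M$, the following are equivalent.*

*(a) $\dim M\le1$.*

*(b) Some continuous pd kernel has $e_k(\mathbb P,\mathbb Q)<1/2$ for all $\mathbb P\neq\mathbb Q$.*

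*(c) Some continuous characteristic kernel has $\sup_{\mathbb P,\mathbb Q}e_k(\mathbb P,\mathbb Q)<1$.*

*(d) Some continuous strictly pd kernel has $\Lambda<\infty$.*

*(e) For some continuous strictly pd kernel, $I_{S_n}g\to g$ uniformly for every $g\in C(M)$ and every increasing sequence of finite sets $S_n$ with dense union.*

In higher dimension, one can still ask for the slowest possible growth of $\Lambda_N$. Every compact metric space embeds homeomorphically in a separable Hilbert space as a set of diameter at most one. Let $\rho$ be the metric induced by such an embedding.

**Theorem 8 (The exponent $1/2$ is optimal).** *The kernel*

$$k(x,y)=\int_0^\infty\frac{\exp\left(-e^{2u}\rho(x,y)^2\right)}{(e+u)\log^2(e+u)}\,du\tag{3}$$

*is continuous and integrally strictly pd. It satisfies $\Lambda_N\le C\sqrt{N\log N}$ for all $N\ge2$, where $C$ is a universal constant.*

Finally, the kernel may be selected after the distributions are given. The generalized MMD of [19] does this by maximizing $\gamma_k$ over a family. For the Gaussian family, an elementary example shows that the selected kernel can fail just as badly.

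**Proposition 9 (Bandwidth selected by the MMD).** *Let $k_\sigma(x,y)=e^{-\sigma\|x-y\|_2^2}$ on $\mathbb R^d$, $d\ge2$, and let $0<\eta<1$. There are $\mathbb P,\mathbb Q$ with disjoint compact supports such that $\sup_{\sigma>0}\gamma_{k_\sigma}(\mathbb P,\mathbb Q)$ is attained and every maximizer satisfies $e_{k_\sigma}(\mathbb P,\mathbb Q)\ge1-\eta$.*

## 5 Conclusions

The characteristic property decides whether a kernel distinguishes all distributions, while its Lebesgue constants decide how badly it can classify them. For continuous characteristic kernels on a compact metric space, the best worst-case error of the Parzen rule is $1/2$ in dimension at most one, and $1$ otherwise. In dimension three or more, the slowest possible growth of $\Lambda_N$ is $\sqrt N$, up to a factor $\sqrt{\log N}$. In dimension exactly two we have not determined this rate: our bounds place it between $\log N$ and $\sqrt{N\log N}$.

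## A Proofs

A function of the form $\nu k$ is called a *potential*. We use $\langle\nu k,g\rangle_{\mathcal H}=\int g\,d\nu$ throughout. Measures on a finite set $S$ are identified with vectors, and $K_S$ is the Gram matrix. The constants $c,C>0$ may change from line to line but do not depend on $N$.

We need two facts about separable metric spaces [10]. A countable union of closed sets of dimension at most $n$ has dimension at most $n$ (the sum theorem). A union of $q$ sets of dimension at most zero has dimension at most $q-1$ (the addition theorem). The sum theorem has two consequences for a compact set $U$ with $\dim U\ge q\ge1$:

- **(D1)** Some point of $U$ has only closed neighborhoods of dimension at least $q$ in $U$.
- **(D2)** Removing from $U$ a sufficiently small open ball around any given point leaves dimension at least $q$.

For $\epsilon>0$, let $B_S^\epsilon\nu=(K_S+\epsilon I)^{-1}(\nu k)|_S$. Then $B_S^\epsilon\nu\to B_S\nu$ as $\epsilon\to0$, and

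$$(\nu-B_S^\epsilon\nu)k=\epsilon\,B_S^\epsilon\nu\quad\text{on }S.\tag{4}$$

### A.1 Proof of Theorem 2

The following is a version of a classical property of weighted least squares [2].

**Lemma 10.** *Let $k$ be strictly pd, $W$ finite, and $D$ a nonnegative diagonal matrix. Then $(K_W+D)^{-1}(\nu k)|_W$ is a convex combination of the measures $B_S\nu$, $S\subset W$, where $B_\emptyset\nu=0$.*

*Proof.* We use induction on the number of nonzero entries of $D$, the case $D=0$ being trivial. Suppose $d=D_{ii}>0$. Let $G$ be the inverse matrix, and $w$ the solution, obtained when this entry is replaced by zero. By the Sherman–Morrison formula, the solution for $D$ is

$$w-\frac{d}{1+dG_{ii}}\,w_i\,Ge_i .$$

It lies on the segment from $w$ to $w'=w-w_iGe_i/G_{ii}$. The vector $w'$ has $w'_i=0$ and solves the system with index $i$ deleted. The induction hypothesis applies to both $w$ and $w'$. ∎

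*Proof of Theorem 2.* Suppose $X$ takes at most $N+1$ values. Put $\mu(x)=\pi(x,1)-\pi(x,-1)$, so that $f:=f_\pi=\mu k$. Let

$$W=\{x:\mu(x)\operatorname{sign}f(x)<0\},\qquad \nu=\mu|_{M\setminus W},\qquad a=\sum_x\min_y\pi(x,y).$$

The misclassified mass is $|\mu|(W)+a$, and the correctly classified mass is $\|\nu\|+a$.

If $W\neq\emptyset$, then $\sum_x\mu(x)f(x)=\|f\|_{\mathcal H}^2>0$. Some support point therefore lies outside $W$, and $|W|\le N$. On $W$ we have $f=-D\mu$ for a nonnegative diagonal matrix $D$, that is,

$$(K_W+D)\,\mu|_W=-(\nu k)|_W .$$

Lemma 10 gives $|\mu|(W)\le\Lambda_N\|\nu\|$. Since $\Lambda_N\ge1$, the upper bound in (2) follows.

For the lower bound, take $|S|\le N$, $z\notin S$ and $\mu=\delta_z-B_S^\epsilon\delta_z$. Let $\pi$ put mass $|\mu(x)|/\|\mu\|$ on $(x,\operatorname{sign}\mu(x))$. By (4), all the mass on $S$ is misclassified, so

$$e_k(\pi)\ge\frac{\|B_S^\epsilon\delta_z\|}{1+\|B_S^\epsilon\delta_z\|}.$$

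Now let $\epsilon\to0$. If instead $z\in S$, then $\|B_S\delta_z\|=1$, and the value $1/2$ is attained by labels that are fair coin flips.

For general $\pi$, take finite-valued $X_n\to X$. The functions $f_n=\mathbb E[Yk(\cdot,X_n)]$ converge uniformly to $f_\pi$. On the event $Yf_\pi(X)<0$ we thus have $Yf_n(X_n)<0$ eventually, and Fatou's lemma completes the proof. ∎

### A.2 Proof of Theorem 3

We need four lemmas. The first shows that $B_S\nu$ is large when $\nu k$ is small on $S$ but can still be detected there.

**Lemma 11.** *Let $k$ be strictly pd, $f=\nu k$, and $\psi$ a measure on a finite set $S$. Then*

$$\Big(\int f\,d\psi\Big)^2\le\|\psi k\|_{\mathcal H}^2\,\|B_S\nu\|\,\max_S|f| .$$

*Proof.* The function $g=(B_S\nu)k$ agrees with $f$ on $S$. Hence $\int f\,d\psi=\langle g,\psi k\rangle_{\mathcal H}$ and $\|g\|_{\mathcal H}^2=\int f\,dB_S\nu\le\|B_S\nu\|\max_S|f|$. Apply the Cauchy–Schwarz inequality. ∎

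The second is a form of Nöbeling's projection theorem (see [13]).

**Lemma 12.** *Let $U$ be compact metric with $\dim U\ge q\geq 1$, and let $\mathcal G\subset C(U)$ separate points. Then there are $g_1,\dots,g_q\in\mathcal G$ such that $(g_1,\dots,g_q)(U)$ has nonempty interior in $\mathbb R^q$.*

*Proof.* By the Lindelöf property, some sequence $(g_i)$ in $\mathcal G$ separates points, and so embeds $U$ in $\mathbb R^{\mathbb N}$. Suppose that all projections onto $q$ coordinates have nowhere dense image. Consider the sequences $a\in\mathbb R^{\mathbb N}$ for which some $x\in U$ makes $g_i(x)-a_i$ rational for $q$ distinct indices. They form a meager set, so we can fix $a$ outside it.

Then $U=U_0\cup\dots\cup U_{q-1}$, where $U_j$ consists of the points with exactly $j$ rational values $g_i(x)-a_i$. Fixing these indices and values writes $U_j$ as a countable union of relatively closed sets. Each of them embeds in a countable power of the irrationals, which has dimension zero. The sum and addition theorems give $\dim U\le q-1$, a contradiction. ∎

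The third rests on the smoothing property of the Radon transform [15]. Let $\mathbb D$ be the closed unit ball of $\mathbb R^q$, and put $a_2(N)=\log N$ and $a_3(N)=\sqrt N$.

**Lemma 13.** *Let $q\in\{2,3\}$, and let $\Phi$ be a bounded Borel map from $\mathbb D$ to a separable Hilbert space. For every $N\ge16$ there are a unit vector $\theta$, numbers $s\in[-\frac12,0]$ and $h>0$, and points $p_i,p_i'\in\mathbb D$ with $\theta\cdot p_i=s+h$ and $\theta\cdot p_i'=s$, such that*

$$\Big\|\frac1N\sum_{i=1}^N\big(\Phi(p_i)-\Phi(p_i')\big)\Big\|^2\le\frac{Ch}{a_q(N)} .$$

*Proof.* Extend $\Phi$ by zero, and let $R_\theta(s)$ be its integral over the hyperplane $\theta\cdot p=s$. The Fourier transforms satisfy $\widehat{R_\theta}(\omega)=\widehat\Phi(\omega\theta)$. Polar coordinates and Plancherel's theorem give

$$\int_{\|\theta\|=1}\int_{\mathbb R}|\omega|^{q-1}\|\widehat{R_\theta}(\omega)\|^2\,d\omega\,d\theta=2(2\pi)^q\int\|\Phi\|^2<\infty .$$

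Fix $\theta$ for which the inner integral is finite, and set

$$J(h)=\int\|R_\theta(s+h)-R_\theta(s)\|^2ds=\frac1{2\pi}\int|e^{i\omega h}-1|^2\,\|\widehat{R_\theta}(\omega)\|^2d\omega .$$

If $q=3$, then $J(h)\le Ch^2$, and we take $h=N^{-1/2}$. If $q=2$, then $\int_0^\infty J(h)h^{-2}dh<\infty$, so some $h\in[N^{-1/2},N^{-1/4}]$ has $J(h)\le Ch/\log N$. In both cases $h\le1/2$ and

$$J(h)+h^2+1/N\le Ch/a_q(N).\tag{5}$$

Choose $s\in[-\frac12,0]$ with $\|R_\theta(s+h)-R_\theta(s)\|^2\le2J(h)$. The volume of the section $\mathbb D\cap\{\theta\cdot p=t\}$ is Lipschitz and bounded away from zero for $|t|\le1/2$. The mean $m(t)$ of $\Phi$ over this section therefore satisfies

$$\|m(s+h)-m(s)\|^2\le C\big(J(h)+h^2\big).$$

Draw the $p_i$ and $p_i'$ independently and uniformly from the two sections. The expected squared norm in the statement is at most $\|m(s+h)-m(s)\|^2+C/N$. By (5), some outcome has the required property. ∎

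The fourth lemma combines these. It allows several regions because Theorem 4 will need three.

**Lemma 14.** *Let $k$ be strictly pd, $q\in\{2,3\}$, and let $U_1,\dots,U_r\subset M$ be compact sets of dimension at least $q$. For each $j$, let $Z_j$ be a linear space of potentials vanishing on $\bigcup_{i\ne j}U_i$. Suppose that some $u_j\in Z_j$ is positive on $U_j$, and that $\{f/u_j:f\in Z_j\}$ separates the points of $U_j$. Then for every $N\ge16$ there are a set $S$ with $|S|\le2rN$ and an $r$-dimensional space $\mathcal W$ of measures such that*

$$\|B_S\nu\|\ge c\,a_q(N)\,\|\nu\|\quad\text{for all }\nu\in\mathcal W .$$

*Proof.* The functions $f/u_j$ form a linear space containing the constants. By Lemma 12 and an affine change of coordinates, there are $f_{j1},\dots,f_{jq}\in Z_j$ such that the image of $U_j$ under $F_j=(f_{j1},\dots,f_{jq})/u_j$ contains $\mathbb D$. A continuous surjection between compact metric spaces has a Borel right inverse [8]. Hence there is a Borel map $\xi_j:\mathbb D\to U_j$ with $F_j(\xi_j(p))=p$.

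Put $\chi_j(p)=\delta_{\xi_j(p)}/u_j(\xi_j(p))$, and apply Lemma 13 to $\Phi(p)=(\chi_j(p)k)_{j\le r}\in\mathcal H^r$. Let $S$ consist of all the points $\xi_j(p_i)$ and $\xi_j(p_i')$, and define

$$\psi_j=\frac1N\sum_{i=1}^N\big(\chi_j(p_i)-\chi_j(p_i')\big),\qquad g_j=\sum_{l=1}^q\theta_lf_{jl}-s\,u_j .$$

The potentials $f_{jl}$ and $u_j$ do not depend on $N$, so $g_j=\nu_jk$ with $\|\nu_j\|\le C$. The ratio $g_j/u_j$ equals $h$ at $\xi_j(p_i)$ and $0$ at $\xi_j(p_i')$. Also, $g_j$ vanishes on the other regions. Therefore

$$\max_S|g_j|\le Ch,\qquad\int g_j\,d\psi_l=h\,\mathbb 1\{j=l\},\qquad\|\psi_l k\|_{\mathcal H}^2\le Ch/a_q(N).$$

Let $\nu=\sum_j\alpha_j\nu_j$ with $\max_j|\alpha_j|=|\alpha_l|=1$. Lemma 11 with $\psi=\psi_l$ gives $h^2\le Ch^2\|B_S\nu\|/a_q(N)$, while $\|\nu\|\le C$. In particular the $\nu_j$ are linearly independent, and their span is the required space. ∎

*Proof of Theorem 3.* Let $q\in\{2,3\}$ with $\dim M\ge q$, and let $x_0$ be a point given by (D1). The potential $u_1=k(\cdot,x_0)$ is positive on a closed neighborhood $U_1$ of $x_0$. For distinct $x,y\in U_1$, the functions $k(\cdot,x)$ and $k(\cdot,y)$ are linearly independent. Hence $k(x,z)/u_1(x)\neq k(y,z)/u_1(y)$ for some $z$.

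Lemma 14, with $r=1$ and $Z_1$ the space of all potentials, gives $\Lambda_{2N}\ge c\,a_q(N)$ for $N\ge16$. The theorem follows because $\Lambda_N$ is nondecreasing and at least one. ∎

### A.3 Proof of Theorem 4

We use the following *shrinking step*. Let $U$ be compact with $\dim U\ge2$, and let $\mathcal N$ be a finite-dimensional space of measures. Then some compact subset of $U$ has dimension at least two and carries no nonzero member of $\mathcal N$. Indeed, while the current set carries such a member, use (D2) to remove a ball around a point of its support. Each removal lowers the dimension of the space of members that are carried.

Since $k$ is characteristic, $\{\mu:\mu k=0\}$ contains no nonzero measure of total mass zero, and so has dimension at most one. After shrinking $M$, we may therefore assume that $k$ is integrally strictly pd.

**Claim.** *For every $A>1$ there are a finite set $S$ and a three-dimensional space $\mathcal W$ of measures with $\|B_S\nu\|>A\|\nu\|$ for all nonzero $\nu\in\mathcal W$.*

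Suppose the claim fails for some $A$. Then:

$$\text{for every finite }S,\text{ every three-dimensional space contains }\nu\text{ with }\|\nu\|=1,\ \|B_S\nu\|\le A.\tag{6}$$

There are disjoint compact sets $U_1,U_2,U_3$ of dimension at least two. To find them, take a point as in (D1), remove a ball around it by (D2), and repeat inside a smaller closed ball. Let $E_j=\bigcup_{i\ne j}U_i$. Let $Z_j$ be the space of potentials vanishing on $E_j$, and $\mathcal N_j$ the space of measures on $U_j$ that annihilate $Z_j$.

We show that $\dim\mathcal N_j\le2$. Otherwise, fix a three-dimensional subspace of $\mathcal N_j$, and take increasing finite sets $S_n\subset E_j$ whose union is dense in $E_j$. By (6), the subspace contains $\nu_n$ with $\|\nu_n\|=1$ and $\|B_{S_n}\nu_n\|\le A$. Along a subsequence, $\nu_n$ converges in norm to some $\nu\neq0$ in $\mathcal N_j$, and $B_{S_n}\nu_n$ converges weak-* to a measure $\beta$ on $E_j$. The potential $g=(\nu-\beta)k$ vanishes on every $S_n$, so $g\in Z_j$. Thus

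$$\|g\|_{\mathcal H}^2=\int g\,d\nu-\int g\,d\beta=0 .$$

This forces $\nu=\beta$, which is impossible because they are carried by disjoint sets.

Now shrink $U_j$ to a set $U_j'$ carrying no nonzero member of $\mathcal N_j$. By the Hahn–Banach theorem, $Z_j$ restricts to a dense subspace of $C(U_j')$. Lemma 14 therefore applies to the sets $U_j'$ with $r=3$ and $q=2$. For large $N$ it contradicts (6), which proves the claim.

Take $S$ and $\mathcal W$ from the claim. Let $T\nu$ denote the image of $\nu$ under a finite-valued Borel map of $M$ that is uniformly close to the identity. The map $T$ is linear, and $\|T\nu\|\le\|\nu\|$. The unit sphere of $\mathcal W$ is compact and $k$ is uniformly continuous. We can thus choose $T$ and $\epsilon>0$ so that $\beta_\nu:=B_S^\epsilon T\nu$ satisfies $\|\beta_\nu\|>A$ on this sphere. For $\nu$ on the sphere, put

$$\mu_\nu=T\nu-\beta_\nu,\qquad\text{so that }\|\mu_\nu\|>A-1 .$$

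Consider a point $x$ with $\mu_\nu(x)\,(\mu_\nu k)(x)\ge0$. If $x\notin S$, then $\mu_\nu(x)=T\nu(x)$. If $x\in S$, then (4) gives $\mu_\nu(x)\beta_\nu(x)\ge0$, and these two numbers sum to $T\nu(x)$. In either case $|\mu_\nu(x)|\le|T\nu(x)|$. Such points therefore carry at most a fraction $1/(A-1)$ of $|\mu_\nu|$.

All the $\mu_\nu$ are carried by one finite set, so the map

$$\nu\mapsto\Big(\mu_\nu(M),\ \int\mu_\nu k\;d|\mu_\nu|\Big)\in\mathbb R^2$$

is continuous. It is also odd. By the Borsuk–Ulam theorem, it vanishes at some point of the sphere. Let $\mathbb P$ and $\mathbb Q$ be the normalized positive and negative parts of the corresponding $\mu_\nu$.

The first coordinate shows that $\mathbb P-\mathbb Q$ is a positive multiple of $\mu_\nu$. The second gives $\langle\mathbb Pk-\mathbb Qk,\mathbb Pk+\mathbb Qk\rangle_{\mathcal H}=0$, so the two norms are equal. Taking $A=1+1/\eta$ completes the proof. ∎

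### A.4 Proof of Corollary 5

By (D1), Theorem 4 can be applied on a subset of arbitrarily small diameter. Since $k$ is uniformly continuous, we may thus assume $\|f\|_\infty\le4\lambda$. The objective is at least $1-\frac12\langle g,f\rangle_{\mathcal H}+\lambda\|g\|_{\mathcal H}^2$, with equality when $\|g\|_\infty\le1$. This lower bound is uniquely minimized at $g=f/(4\lambda)$, where equality holds. The SVM therefore has the sign of $f$. ∎

### A.5 Proof of Theorem 6

*Step 1: network kernels.* A *network* $G$ is a finite connected graph whose edges are intervals of positive length. For continuous $F$ with square-integrable weak derivative on each edge, put $\mathcal E_G(F)=\int_G|F'|^2$, and define

$$R_G(a,b)=\sup\{(F(a)-F(b))^2:\mathcal E_G(F)\le1\}.$$

Then $\sqrt{R_G}$ is a metric, and $R_G$ is at most the path distance. For $o\in G$, the squared norm $F(o)^2+\mathcal E_G(F)$ defines an RKHS that is dense in $C(G)$. Its kernel is

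$$1+\tfrac12\big(R_G(a,o)+R_G(b,o)-R_G(a,b)\big).$$

Fix $x_0\in M$. For a continuous map $\zeta:M\to G$, let $k_\zeta$ be the pullback of this kernel, with $o=\zeta(x_0)$. Let $\mathcal C$ be the closure in $C(M\times M)$ of the set of all $k_\zeta$, over all $G$ and $\zeta$.

Every $k\in\mathcal C$ is pd, has $k(x_0,\cdot)=1$, and satisfies

$$\int\phi(\mu k)\,d\mu\ge0\quad\text{for all }\mu\text{ and all nondecreasing }\phi\in C^1(\mathbb R)\text{ with }\phi(0)=0.\tag{7}$$

To verify (7) for $k_\zeta$, let $F$ be the potential on $G$ of the image of $\mu$. The integral equals

$$\langle\phi(F),F\rangle=\phi(F(o))F(o)+\int_G\phi'(F)|F'|^2\ge0 .$$

All three properties pass to uniform limits.

*Step 2: some member of $\mathcal C$ is integrally strictly pd.* For $g\in C(M)$ and $\epsilon>0$, let $\mathcal O(g,\epsilon)$ be the set of $k\in\mathcal C$ such that $\|\nu k-g\|_\infty<\epsilon$ for some $\nu$. This set is open. We show that it is dense. Baire's theorem, applied to countably many pairs $(g,\epsilon)$, then gives a kernel $k^0\in\mathcal C$ whose RKHS is dense in $C(M)$.

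Fix $\zeta:M\to G$ and $\tau>0$. Since $\dim M\le1$, there is a finite cover by nonempty open sets $O_v$ with the following properties: no point lies in three sets, $g$ oscillates by less than $\epsilon/2$ on each set, and each $\zeta(O_v)$ has path diameter at most $\tau$. The nerve of the cover is a graph $G_1$, and a subordinate partition of unity defines a continuous map $\zeta':M\to G_1$.

Pick $x_v\in O_v$. For each edge $e=vv'$ of $G_1$, let $\alpha_e:[0,1]\to G$ be a shortest path from $\zeta(x_v)$ to $\zeta(x_{v'})$, traversed at constant speed. Its length is at most $2\tau$. Form a network $G'$ from the disjoint union of $G$ and $G_1$ as follows.

- Give each edge of $G_1$ a large length $\ell$, and cut it into pieces of length at most $\tau$.
- Join the cut point at relative position $t$ on $e$ to $\alpha_e(t)$ by a new edge of length $\tau$.
- Join each vertex $v$ to $\zeta(x_v)$ by a new edge of length $\tau$.

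A function $F$ on $G$ extends to $G'$ by taking the value $F(\alpha_e(t))$ at relative position $t$ on $e$, and by being constant on the joining edges. Each edge $e$ adds energy at most $(2\tau/\ell)\mathcal E_G(F)$. For large $\ell$, the extension thus has energy at most $(1+\tau)\mathcal E_G(F)$. Restriction from $G'$ to $G$ does not increase energy. Hence

$$R_G/(1+\tau)\le R_{G'}\le R_G\quad\text{on }G\times G .$$

For every $x\in M$, the path distance in $G'$ from $\zeta'(x)$ to $\zeta(x)$ is at most $5\tau$. It follows that $k_{\zeta'}\to k_\zeta$ uniformly as $\tau\to0$.

Interpolate the values $g(x_v)$ linearly on $G_1$, and extend the result to a finite-energy function $F$ on $G'$. Then $\|F\circ\zeta'-g\|_\infty\le\epsilon/2$. The function $F\circ\zeta'$ belongs to the RKHS of $k_{\zeta'}$, so it is a uniform limit of potentials of that kernel. Thus $k_{\zeta'}\in\mathcal O(g,\epsilon)$, which proves density.

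*Step 3: strict inequality.* Let $m$ be a probability measure with full support on $M$. Give the RKHS of $k^0$ the equivalent squared norm $\|g\|^2+\int g^2dm$, and let $k$ be the resulting kernel. Its feature map is the image of that of $k^0$ under a bounded operator, so $k$ is continuous. The function space is unchanged, so $k$ is integrally strictly pd.

If $f=\mu k$, the reproducing property gives $f=(\mu-fm)k^0$. From (7) and $k^0(x_0,\cdot)=1$ we obtain

$$\int\phi(f)\,d\mu\ge\int\phi(f)f\,dm,\qquad\qquad\mu(M)=f(x_0)+\int f\,dm.\tag{8}$$

By bounded convergence, the inequality also holds for $\phi=\mathbb 1_{(t,\infty)}$ with $t\ge0$, for $\phi=-\mathbb 1_{(-\infty,t]}$ with $t<0$, and for $\phi=\mathbb 1_{(0,\infty)}-\mathbb 1_{(-\infty,0)}$.

Use the last choice with $\mu=\delta_z-B_S^\epsilon\delta_z$ and $z\notin S$. By (4), it gives $\|B_S^\epsilon\delta_z\|\le1$. Letting $\epsilon\to0$ shows that $\Lambda=1$.

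Finally, let $\mu=\mathbb P-\mathbb Q\ne0$. Then $f\ne0$, and the identity in (8) shows that $\min f<0<\max f$. Let $\min f<t<\max f$. If $t\ge0$, then

$$\mu(f>t)\ge\int_{f>t}f\,dm>0 .$$

If $t<0$, then

$$\mu(f>t)=-\mu(f\le t)\ge\int_{f\le t}|f|\,dm>0 .$$

The error at threshold $t$ is $\frac12\big(1-\mu(f>t)\big)<\frac12$. ∎

### A.6 Proof of Corollary 7

Theorem 6 shows that (a) implies (b) and (d). A kernel as in (b) is characteristic, because $f=0$ gives error $1/2$. Thus (b) implies (c). By Theorems 4 and 3 respectively, each of (c) and (d) implies (a).

For the kernel of Theorem 6, the operators $I_{S_n}$ have norm one on $C(M)$. On $\mathcal H$ they are orthogonal projections that increase to the identity. Since $\mathcal H$ is dense in $C(M)$, (a) implies (e).

Conversely, let $\dim M\ge2$, let $k$ be strictly pd, and let $S_0$ be finite. By (D2), some compact set $U$ with $\dim U\ge2$ avoids $S_0$. Projecting the feature map of $k$ onto the orthogonal complement of $\{k(\cdot,x):x\in S_0\}$ gives a continuous strictly pd kernel on $U$. For finite $S\subset U$ and $z\in U$, its interpolation weights are those of $B_{S_0\cup S}\delta_z$ on $S$. By Theorem 3, $S_0$ therefore has finite supersets whose interpolation operators have arbitrarily large norm.

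Alternate such enlargements with the addition of points from a dense sequence. This gives increasing sets $S_n$ with dense union and $\sup_n\|I_{S_n}\|=\infty$. By the uniform boundedness principle, (e) fails. ∎

### A.7 Proof of Theorem 8

The proof compares the fine scales of $k$ with a kernel on a tree, using the following result.

**Theorem 15 ([14]).** *Let $\kappa$ be a symmetric nonnegative matrix of order at least two. Suppose that $\kappa(x,y)\ge\min\{\kappa(x,v),\kappa(v,y)\}$ for all $x,y,v$, and that $\kappa(x,x)>\kappa(x,y)$ for $y\ne x$. Then $\kappa$ is invertible, and its inverse has nonpositive off-diagonal entries and nonnegative row sums.*

*Proof of Theorem 8.* The kernel (3) is continuous by dominated convergence. Gaussian kernels are integrally strictly pd on compact subsets of a separable Hilbert space [4], and hence so is their mixture.

Put $T(u)=1/\log(e+u)$ and $p=-T'$. Then $p$ is a decreasing probability density on $[0,\infty)$, and $p(u)\le1/(1+u)$. With $t=t(x,y)=-\log\rho(x,y)\in[0,\infty]$ and $H(v)=\exp(-e^{2v})$, we have

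$$k(x,y)=\int_0^\infty H(u-t)\,p(u)\,du .$$

This is a 1-Lipschitz function of $t$. Since $|H(v)-\mathbb 1\{v<0\}|\le e^{-2|v|}$, we also have

$$|1-k(x,y)-T(t)|\le C/(1+t).\tag{9}$$

By monotonicity of $\Lambda_N$, it suffices to treat large $N$. Let $1\le|S|\le N$ and $z\notin S$. Put $V=S\cup\{z\}$, $\mu=\delta_z-B_S\delta_z$ and $L=\|\mu\|$. The function $\mu k$ is the residual of an orthogonal projection of $k(\cdot,z)$. It vanishes on $S$, and

$$(\mu k)(z)=\|\mu k\|_{\mathcal H}^2\le\min\Big\{1,\ 2\min_{x\in S}\big(1-k(z,x)\big)\Big\}.\tag{10}$$

*The comparison matrix.* For distinct $x,y\in V$, let $\tau(x,y)$ be the maximum, over chains in $V$ from $x$ to $y$, of the smallest value of $t$ on a link. Set $\tau(x,x)=\infty$. The triangle inequality gives $t\le\tau\le t+\log N$. For each $u$, the relation $\tau(x,y)>u$ is an equivalence relation. With $u_0=N^3$, define

$$\kappa(x,y)=\int_{u_0}^\infty\mathbb 1\{u<\tau(x,y)\}\,p(u)\,du=T(u_0)-T\big(\max\{\tau(x,y),u_0\}\big).$$

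Let $g=\kappa\mu$. By Theorem 15, there are $b_x\ge0$ and $c_{xy}=c_{yx}\ge0$, determined by $\kappa^{-1}$, such that

$$\mu(x)=b_xg(x)+\sum_{y\neq x}c_{xy}\big(g(x)-g(y)\big).\tag{11}$$

Put $R_{xy}=2T(\max\{\tau(x,y),u_0\})$. Computing $\operatorname{tr}(\kappa^{-1}\kappa)$ and $E:=\mu^\top\kappa\mu$ gives

$$T(u_0)\sum_xb_x+\sum_{\{x,y\}}c_{xy}R_{xy}=|V|,\qquad\sum_xb_xg(x)^2+\sum_{\{x,y\}}c_{xy}\big(g(x)-g(y)\big)^2=E.\tag{12}$$

The entries of $\kappa$ differ by at most $p(u_0)(1+\log N)$ from the part of (3) with $u\ge u_0$. The remaining part of (3) is pd. By (10), therefore,

$$E\le1+CL^2N^{-3}\log N .$$

We now bound $L$ by summing the absolute values of the terms in (11). Call a pair *close* if $t(x,y)\ge3u_0$.

*Terms other than close pairs.* A pair that is not close has $R_{xy}\ge T(4u_0)\ge c/\log N$. Also $T(u_0)\ge c/\log N$. By (12) and the Cauchy–Schwarz inequality, these pairs and the terms $b_xg(x)$ contribute at most

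$$C\sqrt{EN\log N}\le C\sqrt{N\log N}+CL\,\frac{\log N}{N}.$$

*Close pairs.* Let $\{x,y\}$ be close, and write $t=t(x,y)$. We claim that for every $v\in V$,

$$\big|(\kappa-k)(x,v)-(\kappa-k)(y,v)\big|\le\frac{C\log N}{t}\le\frac{CR_{xy}}{N^2}.\tag{13}$$

Suppose first that $t(x,v)\le t/2$. Then $\tau(x,v)<\tau(x,y)$, so $\tau(x,v)=\tau(y,v)$. Moreover $|t(x,v)-t(y,v)|\le2e^{-t/2}$, and the Lipschitz property gives the first inequality. Otherwise, $t(x,v)$ and $t(y,v)$ are both at least $t/3\ge u_0$. By (9) and the bound on $p$, both values of $k-\kappa$ then equal $1-T(u_0)+O(t^{-1}\log N)$. The second inequality in (13) follows from $R_{xy}\ge2T(2t)$ and $t\ge3N^3$.

Summing (13) against $\mu$ gives

$$|g(x)-g(y)|\le|(\mu k)(x)-(\mu k)(y)|+CLR_{xy}/N^2 .$$

By (12), the last terms contribute at most $CL/N$ in total. The first terms vanish unless the pair contains $z$, so they contribute at most $2(\mu k)(z)\,(\kappa^{-1})_{zz}$.

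Suppose $z$ belongs to a close pair, and let $t^*=\max_{x\in S}t(z,x)\ge3u_0$. For $u\ge t^*$, the set $\{z\}$ is an equivalence class. Hence $\kappa-T(t^*)e_ze_z^\top$ is positive semidefinite, which gives $(\kappa^{-1})_{zz}\le1/T(t^*)$. By (9) and (10), $(\mu k)(z)\le CT(t^*)$. This contribution is therefore at most $C$.

Altogether, $L\le C\sqrt{N\log N}+CL(\log N)/N$ with universal constants. For large $N$, the last term can be absorbed into the left side. ∎

### A.8 Proof of Proposition 9

Let a bar denote reflection in the hyperplane $x_1=0$. Let $\mathbb A$ be uniform on the unit ball centered at $2e_1$. For $0<h<1$, let $\mathbb B_h$ be uniform on the segment $\{-h\}\times[0,1]\times\{0\}^{d-2}$. Set

$$\mathbb P=\eta\mathbb A+(1-\eta)\mathbb B_h,\qquad\mathbb Q=\bar{\mathbb P}.$$

The function $\sigma\mapsto\gamma_{k_\sigma}(\mathbb A,\bar{\mathbb A})$ is continuous and positive, and tends to zero as $\sigma\to0$ or $\sigma\to\infty$. For every $\sigma$,

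$$\gamma^2_{k_\sigma}(\mathbb B_h,\bar{\mathbb B}_h)\le2\big(1-e^{-4\sigma h^2}\big)\sqrt{\pi/\sigma}\le4\sqrt\pi\,h .$$

Hence $\gamma_{k_\sigma}(\mathbb P,\mathbb Q)\to\eta\,\gamma_{k_\sigma}(\mathbb A,\bar{\mathbb A})$ uniformly in $\sigma$ as $h\to0$. For small $h$, maximizers therefore exist and lie in a compact interval $I\subset(0,\infty)$ that does not depend on $h$.

On the support of $\mathbb B_h$, uniformly in $\sigma\in I$,

$$\mathbb Ak_\sigma-\bar{\mathbb A}k_\sigma\le-ch,\qquad\mathbb B_hk_\sigma-\bar{\mathbb B}_hk_\sigma\le4\sigma h^2,$$

with $c>0$ independent of $h$. For small $h$ we thus have $f<0$ on this segment, and by symmetry $f>0$ on its reflection. The error is at least $1-\eta$. ∎

## References

[1] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *Proc. 29th International Conference on Machine Learning*, 2012.

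[2] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

[3] K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.

[4] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems 23*, 2010.

[5] C. Dellacherie, S. Martínez, and J. San Martín. *Inverse M-Matrices and Ultrametric Matrices*. Springer, 2014.

[6] S. De Marchi and R. Schaback. Stability of kernel-based interpolation. *Advances in Computational Mathematics*, 32, 2010.

[7] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] H. Federer and A. P. Morse. Some properties of measurable functions. *Bulletin of the American Mathematical Society*, 49, 1943.

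[9] T. Hangelbroek, F. J. Narcowich, and J. D. Ward. Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM Journal on Mathematical Analysis*, 42, 2010.

[10] W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton University Press, 1941.

[11] J. Kigami. *Analysis on Fractals*. Cambridge University Press, 2001.

[12] J. C. Mairhuber. On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society*, 7, 1956.

[13] S. Mardešić. Compact subsets of $\mathbb R^n$ and dimension of their projections. *Proceedings of the American Mathematical Society*, 41, 1973.

[14] S. Martínez, G. Michon, and J. San Martín. Inverse of strictly ultrametric matrices are of Stieltjes type. *SIAM Journal on Matrix Analysis and Applications*, 15, 1994.

[15] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

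[16] B. Schölkopf and A. J. Smola. *Learning with Kernels*. MIT Press, 2002.

[17] G. Song, H. Zhang, and F. J. Hickernell. Reproducing kernel Banach spaces with the $\ell^1$ norm. *Applied and Computational Harmonic Analysis*, 34, 2013.

[18] B. K. Sriperumbudur, K. Fukumizu, and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. *Journal of Machine Learning Research*, 12, 2011.

[19] B. K. Sriperumbudur, K. Fukumizu, A. Gretton, G. R. G. Lanckriet, and B. Schölkopf. Kernel choice and classifiability for RKHS embeddings of probability distributions. In *Advances in Neural Information Processing Systems 22*, 2009.

[20] E. Vazquez and J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. In *mODa 9: Advances in Model-Oriented Design and Analysis*, 2010.
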